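\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}

\title{Two sharp phase transitions and a mobility edge for Gaussian banded matrices of growing bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study half-infinite real symmetric Gaussian matrices with the exponential band profile $(1+\nabla^* b^2\nabla)^{-1}$, where the bandwidth at row $n$ is $b_n\sim cn^\alpha$, $0<\alpha<1$. When the entries inside the band have variance of order one, we prove two almost sure phase transitions. The first is at $b_n\sim\sqrt{2n/3}$: the spectrum is pure point below this bandwidth, singular continuous of dimension $1-2/(3c^2)$ for $\alpha=\frac12$ and $c>\sqrt{2/3}$, and absolutely continuous for $\frac12<\alpha\le\frac45$. The second is at $\alpha=\frac45$, beyond which the matrix is no longer essentially self-adjoint. When instead every row has total variance one, $\alpha=\frac12$ and $c>1/\sqrt2$, mobility edges at $\pm\sqrt{4-2/c^2}$ separate singular continuous from pure point spectrum in $(-2,2)$.
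\end{abstract}

\section{Introduction}

The Poisson/Gaudin--Mehta conjecture places the passage from localised to extended states of an $N\times N$ random banded matrix at bandwidth $b\asymp\sqrt N$. Olver and Swan \cite{OS} asked whether this transition leaves a mark on the spectrum as a whole, and obtained the following result.

\begin{proposition}[\cite{OS}]
Consider real symmetric matrices whose entries vanish for $|i-j|\ge b$ and are otherwise independent up to symmetry, with the first four moments of a standard Gaussian. The fourth moment of the normalised level density has critical points at $b\sim\sqrt{3N/2}$ and at $b\sim2N/5$.
\end{proposition}

They traced the second point to the uneven width of the conductor that the matrix describes, and illustrated this with a thin wire joined to a thick ball. Their work suggests two questions. Can the localisation transition have a critical \emph{constant}, and not only a critical exponent? And can uneven width cause a second transition inside the delocalised regime?

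We answer both questions positively for a conductor that widens indefinitely. In place of a sequence of matrices of bandwidth $cN^\alpha$, we take one infinite matrix whose bandwidth at row $n$ is $cn^\alpha$.

\begin{definition}\label{def}
Let $0<\alpha<1$, $c>0$ and $0\le\gamma\le\alpha$. Let $b_n\sim cn^\alpha$, $n\ge1$, be positive, and put $b_0=0$. Let $S$ be the inverse on $\ell^2(\mathbb N)$ of
\[
(\mathcal Lf)_n=f_n+b_{n-1}^2(f_n-f_{n-1})-b_n^2(f_{n+1}-f_n).
\]
The \emph{Gaussian widening banded matrix} is the real symmetric matrix $A$ whose entries $A_{ij}$, $1\le i\le j$, are independent centred Gaussians with
\[
\E A_{ij}^2=(1+\delta_{ij})(ij)^\gamma S_{ij}.
\]
\end{definition}

For constant $b_n$, this $S$ is the usual profile of the supersymmetric literature \cite{DPS,Sh}. Its rows sum to one, and $S_{ij}\sim e^{-|i-j|/b_j}/(2b_j)$ as $j\to\infty$ with $|i-j|=O(b_j)$. Two values of $\gamma$ matter most. For $\gamma=\alpha/2$ the entries inside the band have variance of order one, as in \cite{OS}. For $\gamma=0$ every row has the normalisation of the semicircle law on $[-2,2]$.

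We regard $A$ as a symmetric operator on finitely supported sequences. When it is essentially self-adjoint, we write $\mu_x$ for the spectral measure of its closure at the basis vector $e_x$. We say that $\mu_x$ has \emph{local dimension} $d(E)$ on a set if $\log\mu_x(E-r,E+r)/\log r\to d(E)$ as $r\downarrow0$ for $\mu_x$-almost every $E$ in that set.

\begin{theorem}\label{T1}
Let $A$ be as in Definition~\ref{def} with $\gamma=\alpha/2$. Almost surely, $A$ is essentially self-adjoint with spectrum $\R$ if $\alpha\le\frac45$, and has deficiency indices $(\infty,\infty)$ if $\alpha>\frac45$. The spectrum is almost surely
\begin{enumerate}
\item pure point if $\alpha<\frac12$, or if $\alpha=\frac12$ and $c<\sqrt{2/3}$;
\item purely singular continuous if $\alpha=\frac12$ and $c>\sqrt{2/3}$, each $\mu_x$ having local dimension $1-\frac{2}{3c^2}$;
\item purely absolutely continuous if $\frac12<\alpha\le\frac45$.
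\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Let $A$ be as in Definition~\ref{def} with $\gamma=0$. Almost surely, $A$ is essentially self-adjoint, its spectrum contains $[-2,2]$, and in $(-2,2)$ the spectrum is
\begin{enumerate}
\item pure point if $\alpha<\frac12$, or if $\alpha=\frac12$ and $c\le1/\sqrt2$;
\item pure point for $|E|>E_c$ and purely singular continuous for $|E|<E_c$ if $\alpha=\frac12$ and $c>1/\sqrt2$, where
\[
E_c=\sqrt{4-2/c^2},
\]
each $\mu_x$ having local dimension $1-\frac{2}{c^2(4-E^2)}$ on $(-E_c,E_c)$;
\item purely absolutely continuous if $\alpha>\frac12$.
\end{enumerate}
\end{theorem}

Both are special cases of Theorems~\ref{T3} and~\ref{T4}, which cover every $\gamma\in[0,\alpha]$ and are proved in Sections~\ref{second} and~\ref{critical}. The proofs use both the Gaussian law and the particular profile $S$. We do not treat the sharp cut-off profile of \cite{OS}.

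\section{Previous Results}

\subsection{Finite banded matrices}
The scaling parameter $b^2/N$ goes back to Casati, Molinari and Izrailev \cite{CMI} and to Fyodorov and Mirlin \cite{FM}, whose theory predicts a localisation length proportional to $(4-E^2)b^2$. Delocalisation and bulk universality for $b\ge N^{1/2+\varepsilon}$ were proved by Yau and Yin \cite{YY} and, for general profiles and entries, by Erd\H{o}s and Riabov \cite{ER}. For block models, Drogin \cite{Dr} proved localisation on the scale $b^2$, and Fan and Zou \cite{FZ} proved Poisson statistics for $b^2\ll N/\log N$. For a complex Gaussian block model, Ghosal and Remy \cite{GR} found the limit for each fixed value of $N/b^2$, a crossover between the two regimes.

These results concern sequences of finite matrices. At $b_n\sim c\sqrt n$ the spectral type is decided by the exponent of a power law. To find it we need the exact rate of localisation, with errors controlled over infinitely many scales.

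\subsection{Spectral transitions in infinite volume}
Transitions from pure point to singular continuous spectrum are known for decaying random potentials \cite{DSS,KLS} and for the tridiagonal $\beta$-ensembles \cite{BFS}. The closest result to Theorem~\ref{T2} is Sadel's \cite{Sa}: the Anderson model on antitrees shows the same three spectral types according to the growth rate of the graph. All these models reduce to products of $2\times2$ transfer matrices, whereas here the number of propagating channels tends to infinity. Mobility edges on the Bethe lattice of large degree were established by Aggarwal and Lopatto \cite{AL}. We know of no earlier appearance of the threshold $\frac45$ for self-adjointness.

\subsection{Origins of the method}
We build the matrix from Brownian motions while removing an equivalent amount of absorption. This is the characteristic flow of \cite{vSW}, used for banded matrices in \cite{DY,YY,ER}. We run it from left to right, in the way a disordered wire is lengthened in the theory of Dorokhov and of Mello, Pereyra and Kumar \cite{Do,MPK}; see \cite{GR} for a rigorous use of that theory for banded matrices. The passage from resolvents to spectral measures follows Simon and Wolff \cite{SW} and del Rio, Jitomirskaya, Last and Simon \cite{RJLS}.

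Two observations keep the argument short. First, $S$ is an integral of rank one profiles, each built from the absorption present at that moment. The Ward identity then controls every term of the flow, even at real energies. Second, a rank inequality lets us restart the flow from a convenient state, so that local stability is enough for all time.

\section{Matrix Model}

Put $\phi_1=1$, $\Phi_n=\sum_{j\le n}\phi_j$ and $\phi_{n+1}=\phi_n+\Phi_n/b_n^2$, so that $\mathcal L\phi=0$. Site $j$ is added at time $t_j=\log\phi_j$. For $t\ge0$ define
\[
n=n(t)=\max\{j:t_j\le t\},\qquad \Gamma_j(t)=e^{t_j-t}\,\mathbf 1_{t\ge t_j},\qquad W(t)=\sum_j\Gamma_j(t).
\]

\begin{lemma}\label{profile}
We have $W(t)\sim b_{n(t)}$, $t_{n+1}-t_n\sim1/b_n$, and
\begin{equation}\label{S}
S_{ij}=\int_0^\infty\frac{\Gamma_i\Gamma_j}{W}\,dt.
\end{equation}
\end{lemma}

The proof is in the appendix. The properties of $S$ quoted in the introduction follow from \eqref{S}, and so does the bound $S_{ij}\le Ce^{-|t_i-t_j|}$. Note also that $t\asymp n^{1-\alpha}$ for large $t$.

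Let $B$ be a symmetric matrix of independent Brownian motions, with $B_{ij}$ of variance $(1+\delta_{ij})t$. Set
\[
(H_t)_{ij}=\int_0^t(\Gamma_i\Gamma_j/W)^{1/2}\,dB_{ij},\qquad H=H_\infty,\qquad D=\operatorname{diag}(d_j),\quad d_j=j^{-\gamma}.
\]
By \eqref{S} we may take $A=D^{-1/2}HD^{-1/2}$. For each $j$, the $\ell^2$-valued martingale $D^{-1/2}H_te_j$ is bounded in $L^2$. Hence it converges almost surely in $\ell^2$ to $D^{-1/2}He_j$. In particular the columns of $A$ lie in $\ell^2$.

Let $\cI=(-2,2)$ if $\gamma=0$ and $\cI=\R$ if $\gamma>0$. The spectral parameter $z=E+i\eta$ ranges over a fixed compact set $\cK\subset\cI\cup\{\im z>0\}$, so $\eta=0$ is allowed. Let $m_j$ be the root of
\[
m_j=-\frac1{zd_j+m_j}
\]
in the upper half-plane. For $j\ge n_*$, where $n_*$ is a large constant depending on $\cK$, it satisfies $|m_j|\le1$ and $\im m_j\ge\nu_0>0$. We consider only times $t\ge t_*=t_{n_*}$. Let $m=m(t)$ interpolate the values $m(t_j)=m_j$ linearly, and write $\nu=\im m$.

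With $\Gamma=\operatorname{diag}(\Gamma_j)$, define the complex symmetric $n\times n$ matrices
\[
G=(H_t-zD-m\Gamma)^{-1},\qquad K=\Gamma^{1/2}G\Gamma^{1/2}.
\]
The Ward identity $\im G=G^*(\eta D+\nu\Gamma)G$ gives
\begin{equation}\label{ward}
\im K\ge\nu K^*K,\qquad \|K\|\le1/\nu .
\end{equation}
The state of the moving boundary is described by
\[
\theta=\frac{\tr K}{W}-m,\qquad \lambda=1-\frac{\tr K^2}{W},\qquad \cE=\theta+\dot m+\frac KW,\qquad \xi=|\theta|+|\dot m|+\frac1W .
\]
Thus $\|\cE\|\le C\xi$. For a site $x$ and $t\ge\sigma_x=\max(t_x,t_*)$, put $u=Ge_x$, $v=\Gamma^{1/2}u$ and
\[
y=\im u_x,\qquad J=\|v\|^2,\qquad Q=\|D^{1/2}u\|^2,\qquad g_0=v^\top v,\qquad g_1=v^\top Kv.
\]
We add a superscript $x$ when needed, and set
\[
T=\sum_{x\le n}d_xJ^x=\|D^{1/2}G\Gamma^{1/2}\|_{\mathrm{HS}}^2 .
\]
The Ward identity also gives
\begin{equation}\label{balance}
y=\nu J+\eta Q,\qquad \im\tr K=\nu\tr K^*K+\eta T.
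\end{equation}
One may think of $\nu J$ as the flux that reaches the boundary from a source at $x$.

At time $t_j$, the matrices $G$ and $K$ acquire a new $1\times1$ diagonal block equal to $m_j$. At time $t_*$ we have $(C+\|H_{t_*}\|)^{-1}\le\|u\|\le C$. Hence, for every $x$,
\begin{equation}\label{initial}
y+J+Q\le C\quad\text{and}\quad \E|\log y|\le C\qquad\text{at time }\sigma_x .
\end{equation}

\begin{remark}
Constants $C$ may depend on the model, on $\cK$ and on the exponents $p$ and $\delta$ below. They do not depend on $t$, $x$ or $z\in\cK$. We write $\|\cdot\|_p$ for the norm of $L^p(\Prob)$. The letter $M$ denotes a continuous martingale, started at zero and changing from line to line, whose quadratic variation grows at rate at most $C/W$.
\end{remark}

\begin{lemma}\label{ito}
Between consecutive times $t_j$,
\begin{align}
d(W\theta)&=-W^{-1/2}\tr(K^2dB)+\big(-\lambda W(\theta+\dot m)+W^{-1}\tr K^3\big)dt,\label{dtheta}\\
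d(W\lambda)&=2W^{-1/2}\tr(K^3dB)-\big(W\lambda^2+2\tr K^3\cE+W^{-1}\tr K^4\big)dt,\label{dlambda}\\
du&=G\Gamma^{1/2}\big(-W^{-1/2}dB+\cE\,dt\big)v,\label{du}\\
dy&=J\,dM+O\big(\xi(|g_0|+|g_1|)\big)dt,\qquad d\langle y\rangle=W^{-1}\big(J^2-\re (g_0^2)\big)dt,\label{dy}\\
dg_0&=J\,dM+\big(-\lambda g_0+O(\xi J)\big)dt,\label{dg0}\\
dg_1&=J\,dM+\big(-2\lambda g_1+O(|g_0|+\xi J)\big)dt,\label{dg1}\\
dJ&=J\,dM+J\Big(-\frac{\eta T}{\nu W}+O(\xi)\Big)dt.\label{dJ}
\end{align}
Equation \eqref{dJ} also holds with $J$ replaced by $T$. At time $t_j$, $W\lambda$ jumps by $1-m_j^2$ and $T$ jumps by $d_j|m_j|^2$, while $W\theta$, $u$, $y$, $g_0$, $g_1$ and $J$ are continuous.
\end{lemma}

\begin{proof}
This is a computation with It\^o's formula, given in the appendix.
\end{proof}

Finally we introduce three deterministic scales:
\[
V=n^{1-\gamma},\qquad s_t=\int_{t_*}^t\frac{dr}{W(r)},\qquad \varepsilon=n^{-\alpha}+\gamma n^{\alpha-1-\gamma}.
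\]
Then $|\dot m|+1/W\le C\varepsilon$, and $\varepsilon$ is comparable to a negative power of $t$. If $\alpha\le\frac12$, then $\varepsilon\asymp1/W$ and $s_t\sim\sum_{j\le n}b_j^{-2}\to\infty$. If $\alpha>\frac12$, then $\int^\infty n^\delta\varepsilon\,dt<\infty$ for small $\delta>0$.

\section{Estimates at the moving boundary}

\begin{lemma}\label{stable}
There is $\kappa>0$ such that, for all $\delta>0$, $p\ge1$ and $t\ge t_*$,
\[
\|\xi_t\|_p\le Cn^\delta\varepsilon,\qquad \Prob(\re\lambda_t<\kappa)\le Cn^{-p}.
\]
\end{lemma}

\begin{proof}
We may assume $\delta$ is so small that $n^\delta\varepsilon\to0$. Put $\kappa=\nu_0^2/8$.

\emph{A restarted flow.} For large $k$ let $P=m_k^{-1}-G_{t_k}^{-1}$, a $k\times k$ matrix extended by zero. For $t\ge t_k$ define $\tilde G=(G^{-1}+P)^{-1}$. The imaginary part of $H_t-zD+P$ is diagonal. On the first $k$ sites it equals $\im(m_k^{-1}+m_k\Gamma(t_k))\le0$, and on the others it is $-\eta D\le0$. Thus $\tilde G$ exists, and the associated $\tilde K,\tilde\theta,\tilde\lambda$ satisfy \eqref{ward}, \eqref{dtheta} and \eqref{dlambda}, with the same jumps.

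Initially $\tilde K=m_k\Gamma$. So $\tilde\theta=0$, and $\tilde\lambda$ is a convex combination of $1$ and $1-m_k^2$. Since $\re(1-m_j^2)\ge2\nu_0^2$ for all $j\ge n_*$, the process $l=\re\tilde\lambda$ starts at a value of at least $8\kappa$.

Let $\tau$ be the first time at which $|\tilde\theta|\ge n^\delta\varepsilon$ or $l\le2\kappa$. Up to time $\tau$, \eqref{ward} gives $\tr\tilde K^*\tilde K\le CW$. Hence $|\tr\tilde K^q|\le CW$ for $q=2,3,4$, and $|\tilde\lambda|\le C$. The martingales in \eqref{dtheta} and \eqref{dlambda}, stopped at $\tau$, then have quadratic variation growing at a bounded rate. By the Gaussian tail bound and a union bound, outside an event of probability at most $Ck^{-p}$ both oscillate by at most $n(t)^{\delta/2}$ on every interval $[t-1,t]\cap[t_k,\infty)$. We claim that $\tau=\infty$ outside this event, once $k$ is large.

Let $X$ be the martingale in \eqref{dtheta}. Solve that linear equation pathwise and integrate by parts. For $t\le\tau$ this gives
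\[
W\tilde\theta_t=e^{-\int_{t_k}^t\tilde\lambda}(X_t-X_{t_k})+\int_{t_k}^te^{-\int_r^t\tilde\lambda}\big(\tilde\lambda_r(X_t-X_r)+O(W_r\varepsilon_r)\big)dr .
\]
Here $\re\tilde\lambda\ge2\kappa$, $|X_t-X_r|\le(1+t-r)n(t)^{\delta/2}$ and $W_r\varepsilon_r\le CW_t\varepsilon_t$. Hence $|\tilde\theta_t|\le Cn^{\delta/2}\varepsilon$, and a finite $\tau$ would require $l_\tau\le2\kappa$.

On an interval $[r,t]\subset[t_k,\tau]$ of length at most one, $W$ is constant up to a factor $1+o(1)$, and $(t-r+o(1))W$ sites are added. Here $o(1)$ refers to $k\to\infty$. Since $\re(\tilde\lambda^2)\le l^2$, equation \eqref{dlambda} and its jumps give
\[
l_t-l_r\ge\int_r^t(2\nu_0^2-l^2)-o(1).
\]
Take $t=\tau$, and let $r$ be the later of $\tau-1$ and $\sup\{r'<\tau:l_{r'}\ge4\kappa\}$. On $(r,\tau)$ we have $2\kappa<l<4\kappa$, so the integrand is at least $\nu_0^2$. The jumps of $l$ are $o(1)$. In the two cases we therefore get $l_\tau\ge2\kappa+\nu_0^2-o(1)$ and $l_\tau\ge4\kappa-o(1)$. Both contradict $l_\tau\le2\kappa$, which proves the claim.

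\emph{Return to the true flow.} The matrix $K-\tilde K=\Gamma^{1/2}GP\tilde G\Gamma^{1/2}$ has rank at most $k$ and norm at most $2/\nu_0$. Hence
\[
|\theta-\tilde\theta|+|\lambda-\tilde\lambda|\le Ck/W.
\]
Given a large $t$, choose $k=\lfloor n(t)^\delta\rfloor$. As $p$ was arbitrary, we have $\xi_t\le Cn^\delta\varepsilon$ and $\re\lambda_t\ge\kappa$ outside an event of probability $Cn^{-p}$, for every $p$. The deterministic bound $|\theta|+|\lambda|\le Cn$, which follows from \eqref{ward}, handles that event and also bounded $t$.
\end{proof}

The next lemma says that at real energies $y$ is a geometric Brownian motion run with the clock $s_t$, up to negligible errors. It is the source of the exact constants. For a large constant $C_0$ put
\[
\rho^x=C_0\,\xi\,\frac{|g_0^x|+|g_1^x|}{y^x},\qquad R_t=\max_{x\le n(t)}\int_{\sigma_x}^t\rho^x .
\]
By \eqref{balance}, $\rho^x\le C\xi$.

\begin{lemma}\label{gbm}
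For each $x$ and $t\ge\sigma_x$,
\begin{equation}\label{logy}
d\log y=dM-\frac{J^2}{2y^2}\,ds+\beta\,dt,\qquad|\beta|\le\rho^x .
\end{equation}
Moreover
\begin{equation}\label{ET}
\E\big(e^{-R_t}T_t\big)\le CV.
\end{equation}
If $\alpha\ge\frac12$, then $\E R_\infty\le C$. If $\alpha<\frac12$, then $R_t=o(s_t)$ almost surely.
\end{lemma}

\begin{proof}
Put $h_i=g_i/y$, so that $|h_i|\le C$. Equation \eqref{logy} follows from \eqref{dy}, because $|h_0|^2/W\le C\xi|h_0|$. By \eqref{dy} again, $y^x\exp(-\int_{\sigma_x}^t\rho^x)$ is a positive supermartingale. Now \eqref{ET} follows from \eqref{initial} and $\nu T\le\sum_{x\le n}d_xy^x$.

From \eqref{dy}, \eqref{dg0} and \eqref{dg1},
\[
dh_0=dM+(-\lambda h_0+O(\xi))dt,\qquad dh_1=dM+(-2\lambda h_1+O(|h_0|+\xi))dt.
\]
Let $f_i=\E|h_i|^{2p}$ for an integer $p\ge1$. The drift of $|h_0|^{2p}$ is at most $-2p\re\lambda\,|h_0|^{2p}+C\xi|h_0|^{2p-2}$. For $|h_1|^{2p}$ the damping is doubled and there is an extra term $C|h_0||h_1|^{2p-1}$. Young's inequality, Lemma~\ref{stable} and $|\lambda|\le Cn$ give
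\[
f_0'\le-\kappa f_0+C(n^\delta\varepsilon)^p,\qquad f_1'\le-2\kappa f_1+Cf_0+C(n^\delta\varepsilon)^p .
\]
Thus $f_0+f_1\le Ce^{-\kappa(t-\sigma_x)}+C(n^\delta\varepsilon)^p$, and by H\"older's inequality
\[
\|\rho^x_t\|_p\le Cn^\delta\varepsilon\Big(e^{-\kappa(t-\sigma_x)/(2p)}+(n^\delta\varepsilon)^{1/2}\Big).
\]
Take $\delta$ small and integrate. There is $c_1>0$, independent of $p$, such that
\[
\Big\|\int_{\sigma_x}^\infty\rho^x\Big\|_p\le Cx^{-c_1}\quad(\alpha\ge\tfrac12),\qquad
\Big\|\int_{\sigma_x}^t\rho^x\Big\|_p\le Cn^{1-2\alpha-c_1}\quad(\alpha<\tfrac12).
\]
In the first case, sum the $p$th powers over $x$ with $p>1/c_1$. In the second case $\|R_{t_n}\|_p\le Cn^{1/p-c_1}s_{t_n}$ for large $n$, and the Borel--Cantelli lemma applies when $p$ is large.
\end{proof}

\begin{lemma}\label{mass}
Let $\alpha\le\frac12$ and let $\tau\ge\sigma_x$ be a stopping time. Suppose that $J_te^{R_t}\le j_t$ for $\sigma_x\le t<\tau$, where $j$ is deterministic. Then for every $\delta>0$,
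\[
\E\sup_{\sigma_x\le t\le\tau}Q_t^{1/2}\le C+C\Big(\int_{\sigma_x}^\infty Vj\,ds\Big)^{1/2}+C\int_{\sigma_x}^\infty n^\delta(Vj)^{1/2}\,ds .
\]
\end{lemma}

\begin{proof}
By \eqref{du}, the drift of $D^{1/2}u$ has norm at most $C\xi(TJ)^{1/2}$. The quadratic variation of its martingale part, summed over coordinates, grows at rate at most $2TJ/W$. By \eqref{ET}, $\E(T_tJ_t\mathbf 1_{t<\tau})\le CVj_t$. Apply Doob's inequality to the martingale, and the Cauchy--Schwarz inequality with Lemma~\ref{stable} to the drift.
\end{proof}

The last estimate shows that absorption $\eta$ damps the flux at the diffusive rate $\sqrt\eta$.

\begin{lemma}\label{flux}
Let $\eta>0$ and $\Lambda_t=\int_{\sigma_x}^t(\nu\eta d_{n(r)})^{1/2}dr$. Then
\begin{equation}\label{Jdecay}
J_t^2\le\frac{Cn}{\eta d_x}\,e^{-\Lambda_t+Z_t},\qquad\text{where}\quad \Big\|\sup_{\sigma_x\le r\le t}|Z_r|\Big\|_p\le C+C\int_{\sigma_x}^tn^\delta\varepsilon\,dr
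\end{equation}
for all $\delta>0$ and $p\ge1$. Suppose in addition that $\alpha\le\frac12$, that $t'\ge\sigma_x$ is a deterministic time with $\eta\,n(t')\ge1$, and that for some $\delta_0>0$
\begin{equation}\label{hyp}
\Lambda_t\ge n^{\delta_0}(1+s_t-s_{\sigma_x})\qquad\text{for all }t\ge t'.
\end{equation}
Then $\sup_{t\ge t'}|y_t-y_{t'}|\le n(t')^{-2}$ with probability at least $1-C/n(t')$, where $C$ depends on $\delta_0$.
\end{lemma}

\begin{proof}
On $[t_n,t_{n+1})$ put $q=d_{n+1}|m_{n+1}|^2(t-t_n)/(t_{n+1}-t_n)$. Then $0\le q\le1$, and $\tilde T=T+q$ is continuous. By Lemma~\ref{profile}, $\dot q\ge\nu^2d_nW/4$, as $n_*$ is large. Apply \eqref{dJ} to $J$ and to $T$. Using $T\le\tilde T\le T+1$, we obtain
\[
d\log\frac{J^2}{\tilde T}\le dM-\Big(\frac{\eta\tilde T}{\nu W}+\frac{\dot q}{\tilde T}\Big)dt+C\xi\,dt .
\]
By the inequality of arithmetic and geometric means, the bracket is at least $(\nu\eta d_n)^{1/2}$. Initially $J^2/\tilde T\le J/d_x\le C/d_x$. At all times $\eta\tilde T\le Cn$, by \eqref{ward} and \eqref{balance}. This proves the bound on $J$ with $Z=M+C\int\xi$. The bound on $Z$ follows from Lemma~\ref{stable} and the Burkholder--Davis--Gundy inequality.

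Under \eqref{hyp}, take $\delta=\delta_0/2$ and $p$ large, and apply Markov's inequality on each interval $[t_k,t_{k+1}]$. Outside an event of probability $C/n(t')$, we have $Z_t\le\Lambda_t/2$, and hence $J_t< Cn^{-10}$, for all $t\ge t'$. Stop \eqref{dy} at the first time after $t'$ at which this bound on $J$ fails. The stopped process satisfies $\E\sup_{t\ge t'}|y_t-y_{t'}|\le Cn(t')^{-9}$, and Markov's inequality finishes the proof.
\end{proof}

\section{A second phase transition}\label{second}

We begin with the transition at large bandwidth, because the spectral analysis needs self-adjointness.

Write $\hat u_t=D^{1/2}u_t$, extended by zero, so that $\|\hat u_t\|^2=Q_t$. Row $j$ of the equation $G^{-1}u=e_x$ reads
\[
\langle D^{-1/2}H_te_j,\hat u_t\rangle-(zd_j+m\Gamma_j)u_j=\delta_{jx}.
\]
Recall that $D^{-1/2}H_te_j$ converges in $\ell^2$ and that $\Gamma_j\to0$. Hence any weak limit $\hat u$ of $\hat u_t$ along a sequence $t\to\infty$ lies in the domain of $A^*$ and satisfies
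\begin{equation}\label{weak}
(A^*-z)\hat u=d_x^{-1/2}e_x .
\end{equation}
For $\eta>0$ such limits exist, because $\eta Q\le y\le(Q/d_x)^{1/2}$ bounds $Q$.

\begin{theorem}\label{T3}
Let $A$ be as in Definition~\ref{def}. Almost surely, $A$ is essentially self-adjoint if $2\alpha+\gamma\le2$, and has deficiency indices $(\infty,\infty)$ if $2\alpha+\gamma>2$.
\end{theorem}

\begin{proof}
Take $z=i\eta$ with $\eta=16c^2$.

\emph{The case $2\alpha+\gamma\le2$.} We first show that $n^\gamma J_t\to0$ in probability for each $x$. If $2\alpha+\gamma<2$, then $\Lambda_t\asymp n^{1-\alpha-\gamma/2}$ for large $t$. This exponent exceeds both $0$ and $1-2\alpha$, so the claim follows from \eqref{Jdecay}. If $2\alpha+\gamma=2$, then $\alpha>\frac12$, $\gamma>0$ and $\nu\to1$. In this case $Z$ is almost surely bounded and $\Lambda_t\sim4\log n$, so $J_t\le n^{-3/2+o(1)}$.

The finitely supported vector $\hat u_t$ satisfies
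\[
(A-z)\hat u_t-d_x^{-1/2}e_x=mD^{-1/2}\Gamma u_t+D^{-1/2}(H-H_t)u_t .
\]
The first term on the right has squared norm at most $n^\gamma J_t$. Conditionally on the past at time $t$, the second has mean square norm at most
\[
2\sum_{i,j}d_j^{-1}|u_{t,i}|^2\int_t^\infty\frac{\Gamma_i\Gamma_j}{W}\,dr\le2J_t\int_t^\infty e^{t-r}n(r)^\gamma dr\le Cn^\gamma J_t .
\]
Both terms therefore tend to zero in probability, and almost surely along a subsequence. So every $e_x$ lies in the closure of the range of $A-z$. Since $A$ is real, the range of $A-\bar z$ is dense too, and $A$ is essentially self-adjoint.

\emph{The case $2\alpha+\gamma>2$.} Now $\alpha>\frac12$. Hence $\int^\infty\xi\,dt<\infty$ and every martingale of type $M$ converges, almost surely. Take the martingale $M$ in the equation for $T$, and put $Y=\exp(M-\frac12\langle M\rangle+C\int\xi)$. Then $Y$ has a positive finite limit, and $T/Y$ is non-increasing between its jumps. Therefore $T_t=O(n^{1-\gamma})$ with a random constant, and
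\begin{equation}\label{explode}
\int_{t_*}^\infty\frac TW\,dt=O\Big(\sum_nn^{1-\gamma-2\alpha}\Big)<\infty .
\end{equation}

Fix $k$, and let $\mathbf J$ be the Gram matrix of $v^1,\dots,v^k$, which is positive definite. As shown in the appendix,
\begin{equation}\label{gram}
d\log\det\mathbf J=dM+\Big(-\frac{k\eta T}{\nu W}+O(\xi)\Big)dt,
\end{equation}
with constants depending on $k$. By \eqref{dJ}, \eqref{explode} and \eqref{gram}, the diagonal entries and the determinant of $\mathbf J$ have positive finite limits. So the least eigenvalue of $\mathbf J$ stays away from zero.

Choose a sequence of times along which $\hat u^1_t,\dots,\hat u^k_t$ converge weakly. For $0\ne f\in\mathbb C^k$ let $\psi_f=\sum_xf_x\hat u^x$. By \eqref{weak}, weak lower semicontinuity of the norm and the Ward identity,
\[
\im\langle\psi_f,A^*\psi_f\rangle=\eta\|\psi_f\|^2-\lim\im\langle f,G_tf\rangle\le-\limsup\nu\langle f,\mathbf Jf\rangle<0 .
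\]
By von Neumann's decomposition of the domain of $A^*$ \cite[Section X.1]{RS}, the signature of the form $\im\langle\psi,A^*\psi\rangle$ is given by the deficiency indices. These are equal because $A$ is real. Both are thus at least $k$, for every $k$.
\end{proof}

\begin{remark}
The series in \eqref{explode} converges exactly when the birth and death chain with conductances $b_n^2$ and masses $d_n$ reaches infinity in finite time. The threshold is therefore a diffusive one. For $\gamma=\alpha/2$, a Carleman test based on the norms of the blocks would ask for $\sum b_n^{-3/2}=\infty$, that is, $\alpha\le\frac23$.
\end{remark}

\section{Critical behaviour at bandwidth $\sqrt n$}\label{critical}

Assume from now on that $2\alpha+\gamma\le2$, and write $A$ also for the self-adjoint closure. Let $F_x(z)=\langle e_x,(A-z)^{-1}e_x\rangle$. For $\eta>0$, equation \eqref{weak} has a unique solution, so
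\begin{equation}\label{limit}
y_t\to y_\infty=d_x^{-1}\im F_x(z)\qquad\text{almost surely.}
\end{equation}
For $E\in\cI$ define
\[
a(E)=\frac{2}{c^2(4-E^2)}\quad(\gamma=0),\qquad a(E)=\frac1{2c^2(1-\gamma)}\quad(\gamma>0).
\]
As $t\to\infty$ and $\eta\to0$, $\nu^2$ tends to $1-E^2/4$ if $\gamma=0$ and to $1$ if $\gamma>0$. For $\alpha=\frac12$ we have $s_t\sim c^{-2}\log n$, and so in the same limit
\begin{equation}\label{clock}
\int_{\sigma_x}^t\frac{ds}{2\nu^2}=(a(E)+o(1))\log V .
\end{equation}

\begin{lemma}\label{boundary}
Fix $x$ and $E\in\cI$, and let $\eta\downarrow0$.
\begin{enumerate}
\item If $\alpha>\frac12$, then $\E|\log\im F_x(E+i\eta)|$ stays bounded.
\item If $\alpha<\frac12$, or if $\alpha=\frac12$ and $a(E)>1$, then $\im F_x(E+i\eta)=O(\eta)$ almost surely.
\item If $\alpha=\frac12$ and $a(E)\le1$, then $\im F_x(E+i\eta)=\eta^{a(E)+o(1)}$ almost surely.
\end{enumerate}
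\end{lemma}

\begin{proof}
Take $\cK=E+i[0,1]$ and write $a=a(E)$.

(1) Here $s_\infty<\infty$ and $J/y\le1/\nu_0$. The claim follows from \eqref{initial}, \eqref{limit} and Lemma~\ref{gbm}.

(2) Run the flow at $\eta=0$, where $y=\nu J$. The strong law for martingales gives $M_t=o(s_t)$, and Lemma~\ref{gbm} gives $R_t=o(s_t)$. By \eqref{logy}, almost surely
\[
\log(J_te^{R_t})=-(1+o(1))\int_{\sigma_x}^t\frac{ds}{2\nu^2}.
\]
Let $j_t=n^{-10}$ if $\alpha<\frac12$, and $j_t=V^{-a'}$ with $1<a'<a$ if $\alpha=\frac12$. Then $\sup_tJ_te^{R_t}/j_t<\infty$ almost surely, and both integrals in Lemma~\ref{mass} converge for small $\delta$. Apply that lemma with $kj$ in place of $j$, stopping when $Je^R$ first exceeds $kj$, and let $k\to\infty$. This shows that $\sup_tQ_t<\infty$ almost surely. By \eqref{weak}, $e_x=(A-E)\psi$ for some $\psi$ in the domain of $A$. Therefore
\[
\im F_x(E+i\eta)=\eta\|(A-E-i\eta)^{-1}e_x\|^2\le\eta\|\psi\|^2 .
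\]

(3) Fix $0<\delta<\frac1{10}$, let $\eta$ be small, and put $L=\log(1/\eta)$. Let $t'$ be the first time at which $V\ge\eta^{-1-\delta}$. Then $s_{t'}\le CL$. By \eqref{clock}, $\int_{\sigma_x}^tds/(2\nu^2)=a\log V+o(L)$ uniformly for $t\le t'$. With $M$ from \eqref{logy}, consider the event
\[
\Omega=\Big\{|\log y_{\sigma_x}|+R_\infty+\sup_{t\le t'}|M_t|\le\delta L\Big\}.
\]
The inequalities of Markov and Doob give $\Prob(\Omega^c)\le C/L$. Since $J/y\le1/\nu$, equation \eqref{logy} gives $y_{t'}\ge\eta^{a+3\delta}$ on $\Omega$.

For the upper bound, let $\tau$ be the earlier of $t'$ and the first time at which $\eta Q\ge\delta y$. Before $\tau$ we have $J/y\ge(1-\delta)/\nu$, by \eqref{balance}. Hence on $\Omega$, for $t\le\tau$,
\begin{equation}\label{upto}
y_t\le\eta^{-4\delta}V^{-a},\qquad J_te^{R_t}<\eta^{-6\delta}V^{-a}.
\end{equation}
Apply Lemma~\ref{mass}, with a much smaller exponent in place of its $\delta$, to $j_t=\eta^{-6\delta}V^{-a}\mathbf 1_{t\le t'}$. We stop at $\tau$, or earlier if the second bound in \eqref{upto} fails. Since $a\le1$, the result is
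\[
\E\big(Q_\tau^{1/2}\mathbf 1_\Omega\big)\le\eta^{-(1-a)/2-4\delta}.
\]
So $Q_\tau\le\eta^{a-1-10\delta}$ on $\Omega$, outside an event of probability $\eta^\delta$. It follows that $y_\tau\le\eta^{a-11\delta}$: use $y_\tau\le\eta Q_\tau/\delta$ if $\tau<t'$, and \eqref{upto} if $\tau=t'$. The main drift in \eqref{logy} is negative, so $y_{t'}\le\eta^{-2\delta}y_\tau\le\eta^{a-13\delta}$.

For $t\ge t'$ we have $\Lambda_t\ge C^{-1}(\eta V)^{1/2}\ge C^{-1}V^{\delta/3}$, while $s_t\le C\log n$. Thus \eqref{hyp} holds for small $\eta$, with $\delta_0$ depending only on $\delta$. As $n(t')\ge1/\eta$, Lemma~\ref{flux} gives $|y_\infty-y_{t'}|\le\eta^2$ outside an event of probability $C\eta$. Altogether,
\[
\Prob\big(|\log y_\infty+aL|>14\delta L\big)\le C/L .
\]
By the Borel--Cantelli lemma, $L^{-1}\log y_\infty\to-a$ almost surely along $L=k^2$. The bound $|F_x'|\le\im F_x/\eta$ makes $\log\im F_x$ a $1$-Lipschitz function of $L$, so the full limit follows.
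\end{proof}

We can now determine the spectral type.

\begin{theorem}\label{T4}
Let $A$ be as in Definition~\ref{def} with $2\alpha+\gamma\le2$. Almost surely the spectrum of $A$ contains $\cI$, and for every $x$ the following hold on $\cI$.
\begin{enumerate}
\item If $\alpha>\frac12$, then $\mu_x$ is equivalent to Lebesgue measure.
\item If $\alpha<\frac12$, then $\mu_x$ is pure point.
\item If $\alpha=\frac12$, then $\mu_x$ is pure point on $\{a>1\}$, and singular with local dimension $1-a(E)$ on $\{a\le1\}$. In particular it is singular continuous on $\{a<1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use four classical facts \cite[Chapter 11]{Si}. The limit $F_x(E+i0)$ exists and is finite and non-zero for almost every $E$. The absolutely continuous part of $\mu_x$ has density $\pi^{-1}\im F_x(E+i0)$. The singular part is carried by the set where $|F_x(E+i\eta)|\to\infty$. Finally, integrating $\mu_x$ over all real values of $A_{xx}$, with the other entries fixed, gives Lebesgue measure.

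Put $\Sigma=-1/F_x$. For almost every $E$ we have $\im\Sigma\asymp\im F_x$ as $\eta\downarrow0$. We combine Lemma~\ref{boundary} with Fubini's theorem, and with Fatou's lemma in case (1). Almost surely, for almost every $E$ in the respective ranges of that lemma,
\begin{equation}\label{three}
\liminf_{\eta\downarrow0}\im\Sigma>0,\qquad \im\Sigma=O(\eta),\qquad \im\Sigma=\eta^{a(E)+o(1)} .
\end{equation}
Changing $A_{xx}$ adds a real constant to $\Sigma$. The exceptional null set of energies therefore depends only on the other entries. Since $A_{xx}$ is independent of these and has a bounded density, the fourth fact shows that almost surely \eqref{three} also holds for $\mu_x$-almost every $E$.

In the first case, \eqref{three} rules out a singular part, and the density is positive almost everywhere. In the other two cases the density vanishes, so $\Sigma(E+i0)=0$ for $\mu_x$-almost every $E$. Then $|\Sigma'|\le\im\Sigma/\eta$ gives
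\[
\im\Sigma(E+i\eta)\le|\Sigma(E+i\eta)|\le\int_0^\eta\im\Sigma(E+ir)\frac{dr}r .
\]
In the second case $|\Sigma|=O(\eta)$, so $\mu_x(\{E\})=\lim\eta|F_x|>0$ and $\mu_x$ is pure point.

In the third case $\im F_x=\im\Sigma/|\Sigma|^2=\eta^{-a+o(1)}$. With $U_r=(E-r,E+r)$, this gives $\mu_x(U_r)\le2r\im F_x(E+ir)=r^{1-a+o(1)}$. Summing this bound over dyadic shells yields
\[
\im F_x(E+i\eta)\le\eta^{-1}\mu_x(U_r)+\eta\,r^{-1-a+o(1)} .
\]
For $\eta=r^{1+\delta}$ the last term is negligible against the left side, so $\mu_x(U_r)\ge r^{(1+\delta)(1-a)+o(1)}$. As $\delta>0$ is arbitrary, the local dimension is $1-a(E)$.

It remains to show that $\cI$ lies in the spectrum when $\alpha\le\frac12$. Fix $E\in\cI$ and $\eta>0$, let $x\to\infty$, and put $t'=t_x+x^{3\alpha/4}$. By \eqref{logy}, $\rho^x\le C\xi$ and Lemma~\ref{stable}, $y_{t'}/\im m_x\to1$ in probability. Next we check \eqref{hyp}, using $d_n^{1/2}\ge n^{-\alpha/2}$. For $t\ge t'$ with $n\le2x$,
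\[
\Lambda_t\ge C^{-1}(t-t_x)x^{-\alpha/2}\ge C^{-1}x^{\alpha/4}(1+s_t-s_{t_x}).
\]
For $n>2x$ we have $\Lambda_t\ge C^{-1}n^{1-3\alpha/2}$ and $1+s_t\le Cn^{1-2\alpha}\log n$. So Lemma~\ref{flux} applies, and
\[
\frac{\im F_x(E+i\eta)}{d_x\im m_x}\to1\qquad\text{in probability.}
\]
Hence, for fixed $\eta_0>0$, the ratio $\im F_x(E+i\eta)/\im F_x(E+i\eta_0)$ tends in probability to a constant, and this constant stays away from zero as $\eta\downarrow0$. If $(E-\eta_0,E+\eta_0)$ contains no spectrum, the ratio is at most $2\eta/\eta_0$ for every $x$. Such a gap therefore has probability zero. Letting $E$ and $\eta_0$ run over rational values completes the proof.
\end{proof}

For $\gamma=\alpha/2$, the condition $2\alpha+\gamma\le2$ is $\alpha\le\frac45$, and at $\alpha=\frac12$ we have $a=2/(3c^2)$. For $\gamma=0$, the condition always holds, and $a(E)<1$ means $E^2<4-2/c^2$. This gives Theorems~\ref{T1} and~\ref{T2}.

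\begin{remark}
Delete from $A$ the entries with $|i-j|>Cb_k\log k$, where $k=\max(i,j)$. For large $C$ the deleted entries are almost surely absolutely summable, so they form a trace class operator. The strictly banded matrix that remains has the same deficiency indices as $A$. In the self-adjoint case it also has the same absolutely continuous spectrum, by the Kato--Rosenblum theorem.
\end{remark}

\section{Conclusion}

For Gaussian banded matrices with exponential profile, letting the bandwidth grow along the diagonal produces a sharp localisation transition with an explicit constant. With normalised rows it produces an explicit mobility edge. With entries of order one there is a second transition, at bandwidth $n^{4/5}$. Several questions remain.
\begin{enumerate}
\item Do the theorems hold for the sharp cut-off profile and for non-Gaussian entries? Matching the second moments of the two profiles suggests that the entries of \cite{OS} have critical bandwidth $2\sqrt n$. We have not proved this.
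\item What is the spectral type when $\gamma>0$, $\alpha=\frac12$ and $a=1$? Theorem~\ref{T4} gives dimension zero. We expect the presence of eigenvalues to depend on lower order terms in $b_n$.
\item What are the local statistics of the $N\times N$ corner of $A$ at $\alpha=\frac12$, and do they change at the mobility edge?
\end{enumerate}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{profile}]
The numbers $w_n=W(t_n)=\Phi_n/\phi_n$ satisfy $\phi_{n+1}/\phi_n=1+w_n/b_n^2$, and hence
\[
w_{n+1}=f_n(w_n),\qquad f_n(w)=w+1-\frac{w^2}{b_n^2+w}.
\]
The function $f_n$ is increasing, and $f_n(w)-w$ is decreasing. For fixed $q>0$ let $\beta_n=qcn^\alpha$. Then $\beta_{n+1}-\beta_n\to0$ and $f_n(\beta_n)-\beta_n\to1-q^2$. If $q>1$ and $n$ is large, $w_n-\beta_n$ therefore drops by a fixed amount at each step while it is positive, and stays non-positive afterwards. The symmetric statement holds for $q<1$. Thus $w_n\sim b_n$. It follows that $t_{n+1}-t_n=\log(1+w_n/b_n^2)\sim1/b_n$ and $W(t)\sim b_{n(t)}$.

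On $[t_n,t_{n+1})$ we have $\Gamma_i\Gamma_j/W=\phi_i\phi_je^{-t}/\Phi_n$ for $i,j\le n$. For $i\le j$ the integral in \eqref{S} therefore equals $\phi_i\psi_j$, where
\[
\psi_j=\phi_j\sum_{n\ge j}\frac1{b_n^2\phi_n\phi_{n+1}}\le Ce^{-t_j}.
\]
By reduction of order, $\psi$ solves $\mathcal L\psi=0$ away from $n=1$ and has Wronskian one with $\phi$. Since $\phi\notin\ell^2$, the Jacobi operator $\mathcal L\ge1$ is essentially self-adjoint. Since $\psi\in\ell^2$, its Green's function is $\phi_i\psi_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ito} and of \eqref{gram}]
For any matrix $X$ we have $dB\,X\,dB=(\tr X+X^\top)dt$, and the quadratic variation of $\int\tr(X\,dB)$ grows at rate at most $2\|X\|_{\mathrm{HS}}^2$. Between the times $t_j$ we have $d\Gamma=-\Gamma dt$, $dW=-Wdt$ and
\[
d(G^{-1})=\Gamma^{1/2}\big(W^{-1/2}dB+(m-\dot m)dt\big)\Gamma^{1/2}.
\]
Put $dN=-W^{-1/2}dB+\cE\,dt$. Since $K^\top=K$, It\^o's formula gives $dG=G\Gamma^{1/2}\,dN\,\Gamma^{1/2}G$. This proves \eqref{du}, and also
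\[
dK=K\,dN\,K-K\,dt,\qquad dv=K\,dN\,v-\tfrac12v\,dt,\qquad du_x=v^\top dN\,v .
\]
Taking the trace of $dK$ and using $\tr K^2=W(1-\lambda)$ gives \eqref{dtheta}. For \eqref{dlambda}, use $d\tr K^2=2\tr(K\,dK)+\tr(dK\,dK)$ together with
\[
\tr(dK\,dK)=W^{-1}\big((\tr K^2)^2+\tr K^4\big)dt .
\]

The drift of $u_x$ is $(\theta+\dot m)g_0+g_1/W$. Write $v=v_1+iv_2$ with $v_1,v_2$ real. Then $\im(v^\top dB\,v)=2v_1^\top dB\,v_2$, whose quadratic variation grows at rate
\[
4\big(\|v_1\|^2\|v_2\|^2+(v_1^\top v_2)^2\big)=J^2-\re(g_0^2).
\]
This proves \eqref{dy}.

For $g_0$ and $g_1$, the first order terms contribute the drifts $-g_0+O(\xi J)$ and $-2g_1+O(\xi J)$. The second order terms are, respectively,
\begin{align*}
dv^\top dv&=W^{-1}\big(g_0\tr K^2+v^\top K^2v\big)dt,\\
dv^\top K\,dv+2\,dv^\top dK\,v&=W^{-1}\big(g_0\tr K^3+2g_1\tr K^2+3v^\top K^3v\big)dt .
\end{align*}
By \eqref{ward}, $|\tr K^3|\le CW(1+|\theta|)$. This proves \eqref{dg0} and \eqref{dg1}.

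Finally let $\mathbf v$ be the matrix with columns $v^1,\dots,v^k$, or the single column $v^x$, and let $\mathbf J=\mathbf v^*\mathbf v$. Then
\[
d\mathbf J=\mathbf v^*\Big(K\,dN+dN^*K^*+\Big(\frac{\tr K^*K+(K^*K)^\top}{W}-1\Big)dt\Big)\mathbf v .
\]
By \eqref{balance},
\[
\frac{\tr K^*K}{W}-1=\frac{\im\theta}{\nu}-\frac{\eta T}{\nu W}.
\]
Since $\mathbf v\mathbf J^{-1/2}$ is an isometry, $\mathbf J^{-1/2}\,d\mathbf J\,\mathbf J^{-1/2}$ has drift $-\eta T/(\nu W)+O(\xi)$, and its entries have martingale parts of type $M$. For one column this is \eqref{dJ}. For $k$ columns, It\^o's formula for $\log\det$ gives \eqref{gram}. The equation for $T$ follows on summing \eqref{dJ} with weights $d_x$, because a convex combination of differentials of type $dM$ is again of that type.

At time $t_j$, $W$ increases by one, and $G$ and $K$ gain the diagonal block $m_j$. This gives the statements about jumps.
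\end{proof}

\end{document}
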